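# Self-Financing Procurement for Cooperative Production with Synergies: How Much Surplus Survives a PVCG Deficit

Claude

*Autonomous unpublished manuscript*

## Abstract

The PVCG auction of Cong et al. (2020) buys inputs from producers with private costs and capacities. It pays for itself when the producers' marginal contributions add up to at most the social surplus. Synergies break this inequality. We ask how much surplus a self-financing auction can keep when the inequality fails by a factor of at most $d>1$ in every subcoalition. We keep the demand side of Cong et al., require Bayesian incentive compatibility and interim individual rationality, and assume independent, finitely supported producer types whose capacities cannot be overstated. Types may have any dimension.

For fixed $d$ and $n$ producers, the worst-case share of the first-best surplus is $\Theta((\ln n)^{1-d})$. If the bound holds for all cost parameters, including those outside the prior's support, the share is $(\kappa_d+o(1))(\ln n)^{1-d}$ with an explicit constant $\kappa_d$. We also determine the exact worst-case share, over all $n$, for every level of outside subsidy.

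## Introduction

Firms join a federated learning project because their inputs are worth more together than apart. The coordinator of such a project sells the resulting product and must use the income to pay for inputs whose costs and quantities it cannot observe.

Cong et al. (2020) model this problem by placing a Crémer–McLean mechanism on the demand side and a VCG auction, called PVCG, on the supply side. Their Theorem 2 says when PVCG can be made both individually rational and budget balanced. If every producer might have zero capacity, the condition is

$$\sum_i (S^*-S^*_{-i})\le S^*,$$

where $S^*$ and $S^*_{-i}$ are the maximum social surplus with and without producer $i$.

This condition leaves little room for synergy. It fails for a pair of producers as soon as they create more surplus together than separately. Cong et al. derive it from super additivity and decreasing cross marginal returns. With $v(\mathbf 0)=0$, the second assumption telescopes to the reverse of the first, so together they force the valuation $v$ to be additive across producers.

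We therefore let the marginal contributions add up to $dS^*$, so that PVCG runs a deficit of at most $(d-1)S^*$. How much surplus can some other auction produce with no deficit?

Our contributions, in the Bayesian model defined below, are as follows. 1) With no restriction on synergy, we bound the attainable surplus from below by the rescaled first-best surplus of random subcoalitions that contain roughly a $1/\ln n$ fraction of the producers or more. 2) We deduce that a $(1-o(1))(\ln n)^{1-d}$ share of the first best is always attainable, and we show that this order is optimal for every fixed $d>1$. 3) We find the exact leading constant when the bound $d$ holds for all cost parameters. 4) We find the exact worst-case trade-off between subsidy and surplus. 5) With one resource, per-unit costs and capacities independent of costs, we obtain the same guarantees in dominant strategies.

## Related Works

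Efficiency, voluntary participation and budget balance conflict in bilateral trade (Myerson and Satterthwaite 1983) and in public projects (Mailath and Postlewaite 1990). Deng et al. (2022) showed that a constant share of the first-best gains survives in bilateral trade, and Liu et al. (2026) proved that the optimal share is $1/2$. Bei et al. (2026) extended this to matching markets and found their exact subsidy trade-off. Bergemann et al. (2026) proved the share $1/2$ for two-sided markets with multidimensional additive types.

In all these markets, surplus is a sum over two-party trades, so marginal contributions add up to at most twice the surplus. We assume only an inequality of this kind, with any factor $d$, and allow all $n$ inputs to interact. We do not improve the constant for two-sided markets. We show that $d=2$ alone yields no constant, and we determine the guarantee it does yield.

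Our proofs build on Bergemann et al. (2026). They turn the dual flows of Cai, Devanur, and Weinberg (2021) and Brustle et al. (2017) into Markov chains stopped by exponential clocks. They then couple the clocks and thin the market. Propositions 1 and 2 below adapt these tools to private capacities. Used on all agents at once, their density bound loses a factor exponential in $n$, which they avoid through the two-sided structure. Our new steps are a coupling of $n$ clocks (Proposition 3) and the two estimates that exploit it (Theorems 2 and 3). Couplings in which one variable is large only when the others are small also appear in Wang and Wang (2011).

The inequality we assume is a self-bounding condition in the sense of Boucheron, Lugosi, and Massart (2000) and McDiarmid and Reed (2006). Logarithmic losses are known for social *cost* in cost sharing (Dobzinski et al. 2008; Fu et al. 2013). Our worst-case example shares their idea of pooling many equal-revenue agents. Its priors have constant virtual costs except at the best type, as in the tight examples of Bei et al. (2026). Our treatment of capacities follows Iyengar and Kumar (2008).

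## Game Settings

The producers are $N=\{0,\dots,n-1\}$, with $n\ge2$. Producer $i$ supplies a vector $x_i\in\mathbb R^k_+$ no larger than its capacity $\bar x_i$.

As in Cong et al., we take as given that a demand-side mechanism reveals the consumers' types $\boldsymbol\theta$ and collects their full valuation (Crémer and McLean 1985; Kosenok and Severinov 2008). We fix $\boldsymbol\theta$ and write $V(\mathbf x)=\sum_j v(\mathbf x,\theta_j)$ for the coalition's income.

**Assumption 1 (Income and costs).** $V$ is continuous and $V(\mathbf 0)=0$. Producer $i$'s cost is $\gamma_i\cdot b_i(x_i)$, where $\gamma_i\in\mathbb R^\ell$ and $b_i$ is a known continuous map with $b_i(\mathbf 0)=\mathbf 0$.

**Assumption 2 (Independent types).** The private type $t_i=(\bar x_i,\gamma_i)$ has a known prior $f_i$ with finite support $T_i$. Types are independent of each other and of $\boldsymbol\theta$. The coordinates of one type may be correlated.

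**Assumption 3 (Concealable capacity).** A producer may report any type in $T_i$ whose capacity is at most its true capacity.

Linearity in $\gamma_i$ is no restriction, since $b_i$ may list the finitely many possible cost functions. Per-unit costs correspond to $b_i(x_i)=x_i$.

The maximum social surplus is

$$S^*(\mathbf t)=\max_{\mathbf 0\le\mathbf x\le\bar{\mathbf x}}\Big\{V(\mathbf x)-\sum_i\gamma_i\cdot b_i(x_i)\Big\}\ge0 .$$

For $R\subseteq N$, let $\mathbf t_R$ be the profile in which producers outside $R$ are *absent*, meaning that they have zero capacity. Put $S^*_{-i}(\mathbf t)=S^*(\mathbf t_{N\setminus\{i\}})$.

**Definition (Synergy degree).** A coalition has *degree at most $d$* if

$$\sum_i (S^*-S^*_{-i})\le d\,S^* \tag{1}$$

at every profile $\mathbf t_R$ with $\mathbf t$ in the support and $R\subseteq N$. It has *robust degree at most $d$* if (1) still holds at these profiles when the $\gamma_i$ are replaced by arbitrary vectors in $\mathbb R^\ell$.

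Without adjustment payments, PVCG pays producer $i$ its cost plus $S^*-S^*_{-i}$. So (1) says exactly that its deficit is at most $(d-1)S^*$. Every coalition has robust degree at most $n$.

Let $\mathrm{FB}(q)=\mathbb E\,S^*(\mathbf t_R)$, where $R$ contains each producer independently with probability $q$. The *first best* is $\mathrm{FB}=\mathrm{FB}(1)$.

Utilities are quasi-linear. Let $\mathrm{SB}(B)$ be the largest expected social surplus of a Bayesian incentive compatible (BIC), interim individually rational mechanism whose expected payments exceed its expected income by at most $B\ge0$. The *second best* is $\mathrm{SB}=\mathrm{SB}(0)$.

Let $\rho_d(n)$ be the infimum of $\mathrm{SB}/\mathrm{FB}$ over coalitions of $n$ producers with degree at most $d$ and $\mathrm{FB}>0$. Define $\rho_d^{\rm rob}(n)$ in the same way with robust degree. PVCG shows that both equal $1$ when $d=1$. For $d>1$, put

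$$\kappa_d=\min_{z>0}\frac{z^{d-1}}{(1-e^{-z})^d},\qquad \Gamma_d(\lambda)=d\Big(\frac{\lambda}{d-1}\Big)^{1-1/d}-\lambda .$$

**Theorem 1 (The price of synergy).** *Fix $d>1$, and let Assumptions 1–3 hold.*

*(a) As $n\to\infty$,*

$$(1-o(1))(\ln n)^{1-d}\le\rho_d(n)\le\rho^{\rm rob}_d(n)=(\kappa_d+o(1))(\ln n)^{1-d}.$$

*(b) Let $0\le\lambda\le d-1$. The infimum of $\mathrm{SB}(\lambda\,\mathrm{FB})/\mathrm{FB}$ over coalitions of all sizes with degree at most $d$ is $\Gamma_d(\lambda)$. The same holds for robust degree.*

For example, $\kappa_2\approx2.455$ and $\Gamma_2(\lambda)=2\sqrt\lambda-\lambda$. At degree two, the unsubsidized share can vanish as the coalition grows. A subsidy of 1% of the first best guarantees a share of 19% at every size.

## The Procurement Auction

The auction attaining $\mathrm{SB}(B)$ has the same four stages as PVCG, with different orders and payments.

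### Step 1. Producers submit their types

Each producer reports a type $\hat t_i=(\hat x_i,\hat\gamma_i)$.

### Step 2. The coordinator draws the orders

The coordinator draws $\mathbf x\le\hat{\mathbf x}$ from a lottery that depends on the reports. These lotteries maximize expected surplus subject to the constraints defining $\mathrm{SB}(B)$. Proposition 1 shows that an optimum exists.

### Step 3. Producers deliver

Cong et al. discourage overstated capacities through a large penalty for failed delivery. When $\mathrm{FB}>0$, such a penalty enforces Assumption 3 at an arbitrarily small loss, as follows.

With a small probability, order every reported capacity in full at a unit price so high that participating and offering full capacity are optimal. This detects any overstatement.

To finance these audits, fix a profile with $S^*>0$. With another small probability, offer each producer its efficient order at that profile, for its cost at that profile, and produce only if all accept. This offer is truthful and has positive expected profit, which covers sufficiently rare audits.

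### Step 4. The coordinator settles the accounts

The coordinator makes the cheapest incentive compatible, individually rational payments $p_i$ for these orders.

Budget balance in expectation can be made to hold ex post by a standard adjustment (Börgers and Norman 2009). Let $D=\sum_ip_i-V(\mathbf x)$. Add $\mathbb E[D\mid\hat t_0]-D$ to $p_0$, and add $\mathbb E[D]-\mathbb E[D\mid\hat t_0]$ to $p_1$. By independence, no interim payment changes, and the realized deficit is always $\mathbb E[D]$.

## Theoretical Analyses

The argument has four parts.

1. Propositions 1 and 2 express the second best through virtual costs and compare it with the first best of a random subcoalition.
2. Proposition 3 and Theorem 2 give a guarantee for arbitrary coalitions. Corollaries 1 and 2 apply it and Proposition 2 to degree $d$.
3. Theorem 3 gives the sharp constant for robust degree $d$.
4. Proposition 4 treats dominant strategies.

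The next section supplies the matching examples.

Regard $f_i$ as a row vector, and $\bar x_i$ and $\gamma_i$ as functions on $T_i$. A *flow* for producer $i$ is a matrix $Q_i$ on $T_i$ with nonnegative off-diagonal entries and zero row sums, such that

$$f_iQ_i\le f_i,\qquad Q_i(s,s')>0\ \Rightarrow\ \bar x_i(s')\ge\bar x_i(s).$$

Given flows $Q=(Q_i)$ and $\beta\in(0,1]$, put $\alpha=1-\beta$ and define the *virtual cost* $\varphi_i=(I-\alpha Q_i)\gamma_i$. Let $g(\mathbf t)$ be the value of $S^*$ with the capacities of $\mathbf t$ and the costs $\varphi_i(t_i)$. Let $G=\mathbb E\,g(\mathbf t)$.

**Proposition 1 (Duality).** *The value $\mathrm{SB}(B)$ is attained, and*

$$\mathrm{SB}(B)=\inf_{\beta,Q}\frac{G+\alpha B}{\beta}.$$

*Proof.* Fix an order rule, and let $A$ be its expected surplus. Let $C_i(s,s')$ be the expected cost to type $s'$ of the order placed after report $s$. Interim utilities must satisfy $U_i\ge0$ and

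$$U_i(s')\ge U_i(s)+C_i(s,s)-C_i(s,s')$$

whenever $s'$ can report $s$.

Minimize $\mathbb E\,U_i$ subject to these constraints, and give the displayed constraint the multiplier $f_i(s)Q_i(s,s')$. The dual constraints are precisely $f_iQ_i\le f_i$. By linear programming duality, the least total expected utility is $\sup_Q\mathcal R(Q)$, where

$$\mathcal R(Q)=-\sum_i\mathbb E\big[(Q_i\gamma_i)(t_i)\cdot b_i(x_i)\big].$$

The supremum is infinite if the rule cannot be implemented. Thus the rule is implementable with deficit at most $B$ if and only if $\mathcal R(Q)\le A+B$ for every $Q$.

The maximum of $A-\alpha\mathcal R(Q)$ over all rules is $G$. Every implementable rule therefore satisfies $\beta A\le A-\alpha\mathcal R(Q)+\alpha B\le G+\alpha B$.

Conversely, let $A_0$ be the infimum in the statement, and consider

$$\Lambda=A-\alpha\mathcal R(Q)+\alpha B-(1-\alpha)A_0,\qquad\alpha\in[0,1].$$

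This is affine in $(\alpha,\alpha Q)$, which ranges over a convex set. It is also affine in the conditional means of $V$ and the $b_i$ given $\mathbf t$, which range over a compact convex set of finite dimension.

For each $(\alpha,Q)$, some rule has $\Lambda\ge0$. For $\alpha<1$ this is the definition of $A_0$, and for $\alpha=1$ we may produce nothing. By the minimax theorem, a single rule has $\Lambda\ge0$ for all $(\alpha,Q)$. Taking $\alpha=1$ shows that it is implementable, and taking $\alpha=0$ gives $A\ge A_0$. ∎

We now fix $\beta$ and $Q$, and bound $G/\beta$ from below.

Let $\sigma_i$ be measures on $T_i$ of mass at most one. Write $G[\boldsymbol\sigma]$ for the expectation of $g$ when, independently, producer $i$ has type $s$ with probability $\sigma_i(s)$ and is otherwise absent. Then $G=G[\mathbf f]$. The functional is affine in each $\sigma_i$. It is also nondecreasing in each $\sigma_i$, because adding a producer never lowers $g$.

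Put $P_i^u=e^{\alpha uQ_i}$, which is a stochastic matrix, and $\mu_i^u=f_iP_i^u$.

**Proposition 2 (Exponential clocks).** *We have $\mu_i^u\le e^{\alpha u}f_i$. If $u_0,\dots,u_{n-1}$ are exponential with mean one and have any joint law, then for every $q\in[0,1]$,*

$$\mathrm{FB}(q)\le\mathbb E\,G\big[q\mu_0^{u_0},\dots,q\mu_{n-1}^{u_{n-1}}\big]. \tag{2}$$

*In particular,*

$$G\ge\mathrm{FB}(\beta). \tag{3}$$

*Proof.* The derivative of $e^{-\alpha u}\mu_i^u$ is $\alpha e^{-\alpha u}(f_iQ_i-f_i)P_i^u\le0$. This gives the first claim.

Draw $\mathbf t$, $R$ and the vector of clocks independently. Then draw each $t_i'$ independently from $P_i^{u_i}(t_i,\cdot)$. Since $\int_0^\infty e^{-u}P_i^u\,du=(I-\alpha Q_i)^{-1}$, we have

$$\mathbb E[\varphi_i(t_i')\mid\mathbf t,R]=\gamma_i(t_i).$$

Capacities never decrease along a flow. Hence an efficient order $\mathbf x$ for $\mathbf t_R$ is feasible at $\mathbf t'_R$, and

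$$g(\mathbf t'_R)\ge V(\mathbf x)-\sum_i\varphi_i(t_i')\cdot b_i(x_i).$$

Given $\mathbf t$ and $R$, the right side has mean $S^*(\mathbf t_R)$. Given the clocks, the left side has the mean that appears in (2). This proves (2).

For (3), take independent clocks and $q=\beta$, and use $\beta\int_0^\infty e^{-u}\mu_i^u\,du\le f_i$. ∎

Inequality (3) is weak when $\beta$ is small. To improve it, we allow at most one clock to run long. Fix $0<\epsilon\le1/12$ and put

$$\delta=\frac\epsilon n,\qquad L=\ln\frac n\epsilon,\qquad M=\frac{1-e^{-\beta L}}{\beta},\qquad\zeta=\beta\delta e^{\beta L}.$$

**Proposition 3 (One long clock).** *There are probability measures $\eta_i,\nu_i,\tau_i$ on $T_i$ with*

$$(1-\epsilon)\eta_i\le f_i,\qquad(1-\epsilon)\nu_i\le Mf_i,\qquad\zeta\tau_i\le f_i, \tag{4}$$

*such that for every $q\in[0,1]$,*

$$\mathrm{FB}(q)\le(1-\epsilon)\,G[q\boldsymbol\nu]+\delta\sum_iG[q\tau_i,q\boldsymbol\eta_{-i}]. \tag{5}$$

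*Proof.* Define $u_*$ by $1-e^{-u_*}=(n-1)\delta$. Call a clock *short* on $[0,u_*)$, *medium* on $[u_*,L)$ and *long* on $[L,\infty)$. These ranges have probabilities $(n-1)\delta$, $1-\epsilon$ and $\delta$. Let $\eta_i$, $\nu_i$ and $\tau_i$ be the conditional averages of $\mu_i^u$ over the three ranges.

Proposition 2 gives

$$\eta_i\le e^{u_*}f_i\le\frac{f_i}{1-\epsilon},\qquad(1-\epsilon)\nu_i\le f_i\int_0^Le^{-\beta u}du,\qquad\delta\tau_i\le f_i\int_L^\infty e^{-\beta u}du .$$

These are the bounds (4).

Now couple the clocks. With probability $1-\epsilon$, make all of them medium. For each $i$, with probability $\delta$, make clock $i$ long and all the others short. Given this choice, draw the clocks independently from the exponential law conditioned on their ranges. Each clock is then exponential with mean one, and (2) becomes (5). ∎

**Theorem 2 (A guarantee under arbitrary synergy).** *Under Assumptions 1–3, for every $0<\epsilon\le1/12$ and $L=\ln(n/\epsilon)$,*

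$$\mathrm{SB}\ge(1-\epsilon)\min_{(1-\epsilon)/L\le q\le1}\frac{\mathrm{FB}(q)}{q}.$$

The difficulty lies in the $n$ long-clock terms of (5). Bounding each separately by a multiple of $G$ would lose a factor of $n$. The next lemma shows that they draw on nearly disjoint parts of the prior.

**Lemma 1.** *If $n\zeta<1$, then*

$$\zeta\sum_iG[\tau_i,\mathbf f_{-i}/2]\le\frac{G}{1-n\zeta}.$$

*Proof.* By (4), we can write $f_i=\zeta\tau_i+(1-\zeta)\omega_i$ with $\omega_i$ a probability measure. For $K\subseteq N$, let $G_K\ge0$ be the expectation of $g$ when members of $K$ draw from $\tau_i$ and the others draw from $\omega_i$. Then

$$G=\sum_K\zeta^{|K|}(1-\zeta)^{n-|K|}G_K\ge(1-n\zeta)\sum_K\zeta^{|K|}G_K .$$

Also $f_j/2\le(\zeta/2)\tau_j+(1-\zeta/2)\omega_j$. Monotonicity and expansion therefore give

$$\zeta\,G[\tau_i,\mathbf f_{-i}/2]\le\sum_{K\ni i}2^{1-|K|}\zeta^{|K|}G_K .$$

Sum over $i$ and use $|K|\,2^{1-|K|}\le1$. ∎

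*Proof of Theorem 2.* By Proposition 1, it suffices to bound $G/\beta$. If $\beta\ge1/L$, then (3) gives the bound with $q=\beta$.

Suppose that $\beta<1/L$. Since $L\ge\ln24$, we have

$$2<(1-e^{-1})L\le M\le L,\qquad n\zeta\le\epsilon e/L\le\epsilon .$$

Take $q=(1-\epsilon)/M$, which lies in the required range. By (4), $q\nu_i\le f_i$ and $q\eta_i\le f_i/2$. Hence $G[q\boldsymbol\nu]\le G$. Splitting on whether producer $i$ is present gives

$$G[q\tau_i,q\boldsymbol\eta_{-i}]\le q\,G[\tau_i,\mathbf f_{-i}/2]+G .$$

Substitute these bounds into (5), use $n\delta=\epsilon$, and apply Lemma 1:

$$\mathrm{FB}(q)\le G+\frac{\delta q}{\zeta(1-\epsilon)}G=\Big(1+\frac{e^{-\beta L}}{\beta M}\Big)G=\frac{G}{\beta M}.$$

Thus $G/\beta\ge M\,\mathrm{FB}(q)=(1-\epsilon)\mathrm{FB}(q)/q$. ∎

The degree enters through a standard property of self-bounding functions.

**Lemma 2.** *Suppose a set function $w$ satisfies $\sum_{i\in R}[w(R)-w(R\setminus\{i\})]\le d\,w(R)$ for all $R\subseteq N$. If $R$ contains each producer independently with probability $q\in(0,1]$, then $\mathbb E\,w(R)\ge q^dw(N)$.*

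*Proof.* The polynomial $F(q)=\mathbb E\,w(R)$ satisfies

$$qF'(q)=\mathbb E\sum_{i\in R}[w(R)-w(R\setminus\{i\})]\le d\,F(q).$$

So $F(q)/q^d$ is nonincreasing. ∎

**Corollary 1.** *If the degree is at most $d$, then $\mathrm{SB}\ge(1-\epsilon)^dL^{1-d}\,\mathrm{FB}$.*

*Proof.* Lemma 2, applied to $w(R)=S^*(\mathbf t_R)$, gives $\mathrm{FB}(q)\ge q^d\,\mathrm{FB}$. Apply Theorem 2. ∎

**Corollary 2.** *If the degree is at most $d>1$ and $0\le\lambda\le d-1$, then $\mathrm{SB}(\lambda\,\mathrm{FB})\ge\Gamma_d(\lambda)\,\mathrm{FB}$.*

*Proof.* By (3) and Lemma 2, $G\ge\beta^d\,\mathrm{FB}$. Proposition 1 then gives

$$\mathrm{SB}(\lambda\,\mathrm{FB})\ge\mathrm{FB}\cdot\inf_{0<\beta\le1}\Big\{\beta^{d-1}+\lambda\frac{1-\beta}\beta\Big\}.$$

The infimum is $\Gamma_d(\lambda)$. For $\lambda>0$, it is attained at $\beta=(\lambda/(d-1))^{1/d}$. ∎

Both corollaries use only the inequality $\mathrm{FB}(q)\ge q^d\,\mathrm{FB}$. So they also cover coalitions whose *expected* surplus grows with the participation rate at an elasticity of at most $d$.

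Under the robust hypothesis, (1) also holds for the virtual surplus $g$. This makes the long-clock terms negligible.

**Theorem 3 (The sharp constant).** *Under Assumptions 1–3, if the robust degree is at most $d>1$, then for every $0<\epsilon\le1/12$ and $L=\ln(n/\epsilon)$,*

$$\mathrm{SB}\ge\frac{(1-\epsilon)^d}{L^{d-1}/\kappa_d+d+1}\,\mathrm{FB}.$$

*Proof.* Apply Lemma 2 to $w(R)=g(\mathbf t_R)$. For probability measures $\sigma_i$ and $0<q\le1$, it gives

$$G[\boldsymbol\sigma]\le q^{-d}G[q\boldsymbol\sigma].$$

Comparing masses in (4) shows that $M\ge1-\epsilon$. So we may use this inequality with $q=(1-\epsilon)/M$ and with $q=1-\epsilon$. Together with (4) and monotonicity, this yields

$$(1-\epsilon)^dG[\boldsymbol\nu]\le M^dG,\qquad(1-\epsilon)^dG[\tau_i,\boldsymbol\eta_{-i}]\le G[\tau_i,\mathbf f_{-i}].$$

Let $\Delta_i(\mathbf t)=g(\mathbf t)-g(\mathbf t_{N\setminus\{i\}})\ge0$. Since $\zeta\tau_i\le f_i$,

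$$G[\tau_i,\mathbf f_{-i}]\le G+\zeta^{-1}\,\mathbb E\,\Delta_i(\mathbf t).$$

By (1), $\sum_i\mathbb E\,\Delta_i\le dG$. Moreover, $\delta/\zeta\le1/\beta$. Inequality (5) with $q=1$ now gives

$$(1-\epsilon)^d\,\mathrm{FB}\le\Big(M^d+\epsilon+\frac d\beta\Big)G\le(\beta M^d+1+d)\frac G\beta .$$

Finally, with $z=\beta L$,

$$\beta M^d=L^{d-1}\frac{(1-e^{-z})^d}{z^{d-1}}\le\frac{L^{d-1}}{\kappa_d}.$$

Proposition 1 completes the proof. ∎

In the one-resource setting of the experiment in Cong et al., these guarantees hold with the incentive properties of PVCG. The argument is the usual one of Myerson (1981) and Iyengar and Kumar (2008).

**Proposition 4 (Dominant strategies).** *Suppose that $k=1$, costs are $\gamma_ix_i$, and each producer's capacity is independent of its cost. Then $\mathrm{SB}(B)$ is attained with expected deficit at most $B$ by a mechanism that is dominant-strategy truthful and ex-post individually rational. Utilities here are averaged over the mechanism's own lottery.*

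*Proof.* List a producer's possible costs as $\gamma^1<\gamma^2<\cdots$. Put $r(\gamma^1)=0$ and

$$r(\gamma^l)=(\gamma^l-\gamma^{l-1})\frac{\Pr(\gamma<\gamma^l)}{\Pr(\gamma=\gamma^l)}.$$

Call a rule *monotone* if, for fixed reports of the others, each producer's expected order is nonincreasing in its cost and nondecreasing in its capacity. Under such a rule, pay a producer reporting $\gamma^l$ its reported cost plus $\sum_{j>l}(\gamma^j-\gamma^{j-1})x_i(\gamma^j)$. This bonus is nonnegative and nondecreasing in reported capacity, and it makes the true cost optimal at every reported capacity. So the rule has the required incentive properties. The total expected bonus is $\mathcal R=\sum_i\mathbb E[r_i(\gamma_i)x_i]$.

In an optimal BIC mechanism, interim orders are nonincreasing in cost at each capacity. The adjacent incentive constraints force total expected utility to be at least its own value of $\mathcal R$. Hence, for $\alpha<1$,

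$$(1-\alpha)\mathrm{SB}(B)-\alpha B\le A-\alpha\mathcal R\le\mathbb E\,S^*(\bar{\mathbf x},\bar{\boldsymbol\varphi}),$$

where $\bar\varphi_i$ is Myerson's ironing of $\gamma_i+\alpha r_i(\gamma_i)$.

Consider the rule that picks the lexicographically least maximizer at costs $\bar{\boldsymbol\varphi}$. It is constant on ironed intervals, so its value of $A-\alpha\mathcal R$ equals the right side. It is nonincreasing in cost by revealed preference. Raising a producer's capacity either leaves the chosen orders unchanged or moves that producer's order above its old capacity. So this rule is monotone.

The minimax argument of Proposition 1, restricted to monotone rules, now gives one with $A\ge\mathrm{SB}(B)$ and $\mathcal R\le A+B$. ∎

## A Worst-Case Coalition

Fix $d>1$ and put $d'=d/(d-1)$. The coalition trains a model of size $y$ at overhead $\psi(y)=(d-1)(y/d)^{d'}$. The model can use up to $y$ units of each producer's data. Inputs are scalar, costs are $\gamma_ix_i$, and the income net of overhead is

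$$V(\mathbf x)=\max_{y\ge0}\Big\{\sum_i\min(x_i,y)-\psi(y)\Big\}. \tag{6}$$

This function is continuous, nondecreasing and concave. It is also super additive: the producers can share the largest of the models they would build separately.

**Lemma 3.** *Any coalition with income (6) and per-unit costs has robust degree at most $d$.*

*Proof.* For any capacities and real costs, let

$$h_i(y)=\max_{0\le x\le\bar x_i}\{\min(x,y)-\gamma_ix\},\qquad H=\sum_ih_i .$$

Each $h_i$ is concave and nonnegative, and $S^*=\max_y\{H(y)-\psi(y)\}$. Let $y$ be a maximizer. Keeping $y$ fixed when producer $i$ leaves shows that $S^*-S^*_{-i}\le h_i(y)$.

For $0<c<1$, concavity gives $H(cy)\ge cH(y)$. Optimality of $y$ then gives $(1-c)H(y)\ge(1-c^{d'})\psi(y)$. Letting $c\to1$ yields $H(y)\ge d'\psi(y)$. Therefore

$$S^*=H(y)-\psi(y)\ge\frac{H(y)}d\ge\frac1d\sum_i(S^*-S^*_{-i}).\qquad∎$$

Give every producer the known capacity $dn^{d-1}$, and write $\gamma_i=1-a_i$ with margin $a_i\in[0,1]$. The optimal model size is $d(\sum_ia_i)^{d-1}$, which is within capacity, and

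$$S^*=\Big(\sum_ia_i\Big)^d. \tag{7}$$

Next we choose the prior. Let $0<\beta<1$ and $\alpha=1-\beta$. For large $n$, put

$$\xi=\frac1{\ln n},\qquad J=\Big\lfloor\frac{\ln(n/\ln n)}{\ln(1+\xi)}\Big\rfloor,\qquad\pi=(1+\xi)^{-J}.$$

Each producer independently draws a level in $\{0,\dots,J\}$. The level is at least $j$ with probability $(1+\xi)^{-j}$, and level $j$ has margin $a(j)=(1+\xi/\alpha)^{j-J}$. Note that $n\pi\ge\ln n$ and $J\xi\sim\ln n$.

**Proposition 5.** *Put $\chi=1-\beta\xi/(\alpha+\xi)$. For this coalition and every $\lambda\ge0$,*

$$\frac{\mathrm{SB}(\lambda\,\mathrm{FB})}{\mathrm{FB}}\le(1+o(1))\frac{\beta^{d-1}}{(1-\alpha\chi^J)^d}+\lambda\frac\alpha\beta,$$

*where the $o(1)$ term does not depend on $\beta$.*

*Proof.* Let $Q_i$ move from level $j<J$ to level $j+1$ at rate $1/\xi$. The prior has $f_i(j)=\xi(1+\xi)^{-j-1}$ for $j<J$ and $f_i(J)=\pi$. Hence $(f_iQ_i)(j)=f_i(j)$ for $j\ge1$, and $(f_iQ_i)(0)<0$. So $Q_i$ is a flow.

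For $j<J$, the virtual margin is

$$1-\varphi_i(j)=a(j)-\frac\alpha\xi\big(a(j+1)-a(j)\big)=0 .$$

At level $J$ it is $1$. By (7), $G=\mathbb E\,Z^d$, where $Z$ is binomial with parameters $n$ and $\pi$. Since $n\pi\to\infty$, the ratio $Z/(n\pi)$ tends to $1$ in probability and has bounded moments of every order. Thus $G=(1+o(1))(n\pi)^d$.

On the other hand, $\chi=(1+\xi)/(1+\xi/\alpha)$, and summing a geometric series gives

$$\mathbb E\,a_i=\pi\Big(1+\frac{\xi}{1+\xi}\sum_{m=1}^J\chi^m\Big)=\pi\,\frac{1-\alpha\chi^J}{\beta}.$$

By (7) and Jensen's inequality, $\mathrm{FB}\ge(n\,\mathbb E\,a_i)^d$. Proposition 1 gives $\mathrm{SB}(\lambda\,\mathrm{FB})\le(G+\alpha\lambda\,\mathrm{FB})/\beta$, and the claim follows. ∎

*Proof of Theorem 1.* For (a), take $\epsilon=1/\ln n$, so that $L\sim\ln n$. Corollary 1 and Theorem 3 give the two lower bounds. The inequality $\rho_d(n)\le\rho_d^{\rm rob}(n)$ holds by definition.

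For the upper bound, let $z$ attain the minimum defining $\kappa_d$. Use the coalition above with $\beta=z/\ln n$ and $\lambda=0$. It has robust degree at most $d$ by Lemma 3. Since $\alpha\to1$ and $\chi^J\to e^{-z}$, Proposition 5 gives

$$\frac{\mathrm{SB}}{\mathrm{FB}}\le(1+o(1))\frac{z^{d-1}}{(1-e^{-z})^d}(\ln n)^{1-d}=(\kappa_d+o(1))(\ln n)^{1-d}.$$

For (b), Corollary 2 gives the lower bound. If $0<\lambda<d-1$, fix $\beta=(\lambda/(d-1))^{1/d}$. Then $\chi^J\to0$, and the bound in Proposition 5 tends to $\beta^{d-1}+\lambda\alpha/\beta=\Gamma_d(\lambda)$. The case $\lambda=0$ follows from (a). At $\lambda=d-1$ we have $\Gamma_d(\lambda)=1$, which no ratio exceeds. ∎

The example has identical priors, known capacities and one per-unit cost for each producer. Multidimensional costs and private capacities therefore do not worsen the worst-case order, or the leading constant under robust degree.

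## Conclusions and Future Work

The budget inequality of Cong et al. marks a boundary. At degree one, PVCG finances the first best. At any fixed degree $d>1$, with independent finite types and Bayesian incentives, the worst-case self-financed share has order $(\ln n)^{1-d}$. A subsidy of $\lambda\,\mathrm{FB}$, with $0<\lambda\le d-1$, secures the share $\Gamma_d(\lambda)$ at every size.

Three questions remain open. When (1) is assumed only on the support of the prior, we place the leading constant between $1$ and $\kappa_d$ but do not determine it. Our dominant-strategy result covers only one resource with per-unit costs independent of capacities. Finally, the auction solves a convex program whose size is exponential in $n$, and we make no claim that it can be computed efficiently.

## References

Bei, X.; Li, B.; Wu, W.; and Zhou, S. 2026. Second-best gains from trade in matching markets. arXiv:2609.18724.

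Bergemann, D.; Cai, Y.; Wang, K.; Wu, J.; and Xu, R. 2026. Second-best trade is half efficient in multidimensional markets. arXiv:2611.14489.

Börgers, T., and Norman, P. 2009. A note on budget balance under interim participation constraints: The case of independent types. *Economic Theory* 39.

Boucheron, S.; Lugosi, G.; and Massart, P. 2000. A sharp concentration inequality with applications. *Random Structures & Algorithms* 16.

Brustle, J.; Cai, Y.; Wu, F.; and Zhao, M. 2017. Approximating gains from trade in two-sided markets via simple mechanisms. In *EC*.

Cai, Y.; Devanur, N. R.; and Weinberg, S. M. 2021. A duality-based unified approach to Bayesian mechanism design. *SIAM Journal on Computing* 50.

Cong, M.; Weng, X.; Yu, H.; Qu, J.; and Yiu, S. M. 2020. Optimal procurement auction for cooperative production of virtual products: Vickrey-Clarke-Groves meet Crémer-McLean. arXiv:2007.14780.

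Crémer, J., and McLean, R. P. 1985. Optimal selling strategies under uncertainty for a discriminating monopolist when demands are interdependent. *Econometrica* 53.

Deng, Y.; Mao, J.; Sivan, B.; and Wang, K. 2022. Approximately efficient bilateral trade. In *STOC*.

Dobzinski, S.; Mehta, A.; Roughgarden, T.; and Sundararajan, M. 2008. Is Shapley cost sharing optimal? In *SAGT*.

Fu, H.; Lucier, B.; Sivan, B.; and Syrgkanis, V. 2013. Cost-recovering Bayesian algorithmic mechanism design. arXiv:1305.0598.

Iyengar, G., and Kumar, A. 2008. Optimal procurement mechanisms for divisible goods with capacitated suppliers. *Review of Economic Design* 12.

Kosenok, G., and Severinov, S. 2008. Individually rational, budget-balanced mechanisms and allocation of surplus. *Journal of Economic Theory* 140.

Liu, Z.; Qin, Y.; Ren, Z.; and Wang, Z. 2026. Second-best bilateral trade is 1/2 efficient. arXiv:2606.03849.

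Mailath, G. J., and Postlewaite, A. 1990. Asymmetric information bargaining problems with many agents. *Review of Economic Studies* 57.

McDiarmid, C., and Reed, B. 2006. Concentration for self-bounding functions and an inequality of Talagrand. *Random Structures & Algorithms* 29.

Myerson, R. B. 1981. Optimal auction design. *Mathematics of Operations Research* 6.

Myerson, R. B., and Satterthwaite, M. A. 1983. Efficient mechanisms for bilateral trading. *Journal of Economic Theory* 29.

Wang, B., and Wang, R. 2011. The complete mixability and convex minimization problems with monotone marginal densities. *Journal of Multivariate Analysis* 102.
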